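\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{bm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\title{A Direct Proof of the Continuity of the \\ Value Function in Sparse Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof that the value function of the sparse ($L^0$) optimal control problem is continuous on the whole reachable set, for a single-input linear time-invariant system with bounded input and fixed horizon.
Ikeda and Nagahara obtained this theorem through the $L^1$-optimal control problem, assuming that the system is controllable and its state matrix is nonsingular.
We instead compensate for a small change of the initial state by acting briefly at times when the given control is zero.
The proof needs one elementary lemma on the controllability Gramian.
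It uses no $L^1$ relaxation, minimum principle, convexity or existence of optimal controls, and it allows both assumptions on the system to be dropped.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A {\em sparse optimal control}, or {\em maximum hands-off control}~\cite{NagQueNes13}, brings the state of a plant to the origin at a given time $T$ while running the actuator for as little time as possible.
The least running time, as a function of the initial state, is the {\em value function} $V_0$.
Its continuity means that a small error in the initial state has little effect on the attainable sparsity.
This is not evident, because the running time is a discontinuous and nonconvex function of the control.

Ikeda and Nagahara~\cite[Theorem 3]{IkeNag14} proved that $V_0$ is continuous on the reachable set of a controllable single-input linear system with nonsingular state matrix; see also~\cite{IkeNag14b}.
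They identify $V_0$ with the $L^1$ value function $V_1$ by the minimum principle and normality, and then study the level sets of $V_1$ with three lemmas of H\'ajek~\cite{Haj79}.
They later removed the nonsingularity~\cite[Theorem 5]{IkeNag15}, following an argument of Ikeda, Nagahara and Ono~\cite[Theorem 6]{IkeNagOno15}.
That proof, the simplest we know of, also begins with the existence of optimal controls and the identity $V_0=V_1$.
It treats interior points by convexity, and boundary points by showing that the value function is lower semi-continuous and equals $T$ there.

None of these steps is needed.
If a control is active on almost the whole horizon, its cost is already close to the trivial upper bound $T$.
Otherwise it is idle on a set of measure $\varepsilon$, and a correction placed on that set adapts it to every nearby initial state at an extra cost of at most $\varepsilon$.
The meaning of ``nearby'' depends on $\varepsilon$ but not on the set.
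Hence the two initial states can be interchanged, and a single inequality gives continuity at interior and boundary points alike.

The tools are known.
The correction is the classical Gramian control~\cite{KalHoNar63}.
Controllability from time sets of positive measure, and a uniform bound similar to our Lemma~\ref{lem:correction}, appear in the theory of persistently excited systems~\cite[Proposition 4, Lemma 10]{ChaChiLorSig07}.
The closest argument is that of Agrachev and Kazandjian~\cite[Theorem 2]{AgrKaz24}, who prove that $V_1$ depends continuously on all the data when the initial state is interior to the reachable set.
They obtain upper semi-continuity by a correction on a short terminal interval, and lower semi-continuity by weak-$*$ compactness.
What we add is the use of the idle set of an arbitrary admissible control, with a bound uniform over such sets.

Section~\ref{sec:preliminaries} fixes the notation and Section~\ref{sec:problem} states the problem.
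Section~\ref{sec:value_function} contains the proof, followed by two short extensions.
Section~\ref{sec:example} tests the argument on an example, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical Preliminaries}
\label{sec:preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and $m$ for the Lebesgue measure, and we fix $T>0$.
A {\em control} is a bounded measurable function $u:[0,T]\to\mathbb{R}$.
As in~\cite{IkeNag14}, its {\em support} $\mathrm{supp}(u)$ is the closure of $\{t: u(t)\neq0\}$, and
\begin{gather*}
\|u\|_0\triangleq m(\mathrm{supp}(u)),\\
\|u\|_1\triangleq\int_0^T|u(t)|\,dt,\quad
\|u\|_\infty\triangleq\sup_{t\in[0,T]}|u(t)|.
\end{gather*}
We recall that a real-analytic function on $\mathbb{R}$ either vanishes identically or has finitely many zeros in $[0,T]$.

\section{Sparse Optimal Control Problem}
\label{sec:problem}
Let $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times1}$.
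The system
\begin{equation}
\frac{d{\bm x}(t)}{dt}=A{\bm x}(t)+Bu(t) \tag{S}\label{eq:system}
\end{equation}
is {\em controllable} if $B,AB,\dots,A^{n-1}B$ span $\mathbb{R}^n$.
A control $u$ is {\em admissible} for ${\bm\xi}\in\mathbb{R}^n$ if $\|u\|_\infty\leq1$ and the solution with ${\bm x}(0)={\bm\xi}$ satisfies ${\bm x}(T)={\bm 0}$.
Put ${\bm g}(t)\triangleq-e^{-At}B$.
By variation of constants, the admissible controls form the set
\begin{equation}
U({\bm\xi})=\bigg\{u:\ \|u\|_\infty\leq1,\ \int_0^T{\bm g}(t)u(t)\,dt={\bm\xi}\bigg\}.
\label{eq:admissible}
\end{equation}
The {\em reachable set} is $R(T)\triangleq\{{\bm\xi}:U({\bm\xi})\neq\emptyset\}$; replacing $u$ by $-u$ shows that this is the set used in~\cite{IkeNag14}.
The sparse optimal control problem asks to minimize $\|u\|_0$ over $U({\bm\xi})$, and its value function is
\[V_0({\bm\xi})\triangleq\inf_{u\in U({\bm\xi})}\|u\|_0,\quad{\bm\xi}\in R(T).\]
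Clearly $0\leq V_0\leq T$.

\section{Value Function in Sparse Optimal Control}
\label{sec:value_function}

\subsection{Continuity of the Value Function}
We first construct the correction.

\begin{lemma}\label{lem:correction}
Assume that \eqref{eq:system} is controllable, and let $0<\varepsilon<T$.
There is $C>0$ with the following property.
For every measurable $E\subset[0,T]$ with $m(E)\geq\varepsilon$ and every ${\bm z}\in\mathbb{R}^n$, some control $v$ vanishing outside $E$ satisfies
\[\int_0^T{\bm g}(t)v(t)\,dt={\bm z},\quad\|v\|_\infty\leq C\|{\bm z}\|.\]
\end{lemma}
\begin{IEEEproof}
Let $G_E\triangleq\int_E{\bm g}(t){\bm g}(t)^{\mathrm{T}}dt$.
We claim that there is $\lambda>0$ such that
\begin{equation}
{\bm p}^{\mathrm{T}}G_E\,{\bm p}=\int_E\bigl({\bm p}^{\mathrm{T}}{\bm g}(t)\bigr)^2dt\geq\lambda
\label{eq:gramian}
\end{equation}
whenever $\|{\bm p}\|=1$ and $m(E)\geq\varepsilon$.

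If not, the integral tends to $0$ along a sequence of such pairs $({\bm p}_k,E_k)$, and we may assume that ${\bm p}_k$ converges to a unit vector ${\bm p}$.
Then $({\bm p}_k^{\mathrm{T}}{\bm g})^2\to({\bm p}^{\mathrm{T}}{\bm g})^2$ uniformly on $[0,T]$, so $\int_{E_k}({\bm p}^{\mathrm{T}}{\bm g})^2dt\to0$.
The derivatives at $0$ of the analytic function ${\bm p}^{\mathrm{T}}{\bm g}$ are $\pm{\bm p}^{\mathrm{T}}A^jB$, $j\geq0$, which are not all zero by controllability.
It therefore has finitely many zeros in $[0,T]$.
Cover them by open intervals of total length at most $\varepsilon/2$.
On the remaining compact part of $[0,T]$ we have $({\bm p}^{\mathrm{T}}{\bm g})^2\geq c$ for some $c>0$.
Thus $\int_{E_k}({\bm p}^{\mathrm{T}}{\bm g})^2dt\geq c\varepsilon/2$ for all $k$, a contradiction.

By \eqref{eq:gramian}, the symmetric matrix $G_E$ is invertible and $\|G_E^{-1}{\bm z}\|\leq\|{\bm z}\|/\lambda$.
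Take $v(t)={\bm g}(t)^{\mathrm{T}}G_E^{-1}{\bm z}$ on $E$, $v(t)=0$ elsewhere, and $C=\max_{t\in[0,T]}\|{\bm g}(t)\|/\lambda$.
\end{IEEEproof}

We now prove the main theorem.
It contains \cite[Theorem 3]{IkeNag14}, where $A$ is also required to be nonsingular.

\begin{theorem}\label{thm:main}
If \eqref{eq:system} is controllable, then $V_0$ is uniformly continuous on $R(T)$.
\end{theorem}
\begin{IEEEproof}
Let $0<\varepsilon<T$, take $C$ from Lemma~\ref{lem:correction}, and let ${\bm\xi},{\bm\eta}\in R(T)$ satisfy $\|{\bm\eta}-{\bm\xi}\|\leq1/C$.
We show that
\begin{equation}
V_0({\bm\eta})\leq\|u\|_0+\varepsilon\quad\text{for every }u\in U({\bm\xi}).
\label{eq:key}
\end{equation}

If $\|u\|_0\geq T-\varepsilon$, this holds because $V_0({\bm\eta})\leq T$.

Otherwise, the relatively open set $[0,T]\setminus\mathrm{supp}(u)$ is a countable union of disjoint intervals of total length greater than $\varepsilon$.
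Keeping finitely many of them and shrinking these, we obtain a closed set $E$ with $m(E)=\varepsilon$ on which $u=0$.
Let $v$ be given by Lemma~\ref{lem:correction} for $E$ and ${\bm z}={\bm\eta}-{\bm\xi}$.
Then $\|v\|_\infty\leq1$, and $u$ and $v$ are never nonzero at the same time, so $u+v\in U({\bm\eta})$ by \eqref{eq:admissible}.
Since $\mathrm{supp}(u+v)\subset\mathrm{supp}(u)\cup E$, we again obtain \eqref{eq:key}.

Taking the infimum over $u$ gives $V_0({\bm\eta})\leq V_0({\bm\xi})+\varepsilon$.
Interchanging ${\bm\xi}$ and ${\bm\eta}$, we conclude that $|V_0({\bm\eta})-V_0({\bm\xi})|\leq\varepsilon$.
\end{IEEEproof}

In~\cite{IkeNag15} the cost is $m(\{t:u(t)\neq0\})$, without the closure.
The same proof covers this cost: take for $E$ any measurable subset of $\{t:u(t)=0\}$ of measure $\varepsilon$.

\subsection{Extensions}
The function $V_1({\bm\xi})\triangleq\inf_{u\in U({\bm\xi})}\|u\|_1$ played no part above.
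Its continuity~\cite[Theorem 2]{IkeNag14} follows from the same lemma.

\begin{theorem}\label{thm:L1}
If \eqref{eq:system} is controllable, then $V_1$ is uniformly continuous on $R(T)$.
\end{theorem}
\begin{IEEEproof}
With $\varepsilon$ and $C$ as before, let ${\bm\xi},{\bm\eta}\in R(T)$ satisfy $\|{\bm\eta}-{\bm\xi}\|\leq\varepsilon/(CT)$.
For $u\in U({\bm\xi})$, put $E=\{t:|u(t)|\leq1-\varepsilon/T\}$.
If $m(E)<\varepsilon$, then
\[\|u\|_1\geq(T-\varepsilon)(1-\varepsilon/T)\geq T-2\varepsilon\geq V_1({\bm\eta})-2\varepsilon.\]
Otherwise, Lemma~\ref{lem:correction} with ${\bm z}={\bm\eta}-{\bm\xi}$ gives $v$ vanishing outside $E$ with $\|v\|_\infty\leq\varepsilon/T$.
Then $u+v\in U({\bm\eta})$ and $\|u+v\|_1\leq\|u\|_1+\varepsilon$.
In both cases $V_1({\bm\eta})\leq\|u\|_1+2\varepsilon$, and we finish as in Theorem~\ref{thm:main}.
\end{IEEEproof}

The usual restriction to the controllable subspace removes the remaining assumption.

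\begin{corollary}\label{cor:general}
For all $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times1}$, the functions $V_0$ and $V_1$ are uniformly continuous on $R(T)$.
\end{corollary}
\begin{IEEEproof}
If $B=0$, then $R(T)$ is a single point.
Otherwise let $X$ be the span of $B,AB,\dots,A^{n-1}B$.
It is invariant under $A$ by the Cayley--Hamilton theorem, so it contains every ${\bm g}(t)$, and hence $R(T)$.
The restriction of \eqref{eq:system} to $X$ is controllable and has the same reachable set and the same sets $U({\bm\xi})$.
Apply Theorems~\ref{thm:main} and~\ref{thm:L1} to it, in an orthonormal basis of $X$.
\end{IEEEproof}

\section{Example}
\label{sec:example}
We return to the scalar example of~\cite[Section VI]{IkeNag14}, with $A=a>0$ and $B=b\neq0$.
Here $g(t)=-be^{-at}$ has constant sign and $|g|$ decreases.
For $m(E)\geq\varepsilon$ we therefore have
\[\bigg|\int_Eg(t)\,dt\bigg|\geq\int_{T-\varepsilon}^T|g(t)|\,dt=\frac{|b|}{a}e^{-aT}(e^{a\varepsilon}-1)\triangleq\delta.\]
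Taking $v$ constant on $E$ shows that Lemma~\ref{lem:correction} holds with $C=1/\delta$.
The proof of Theorem~\ref{thm:main} then gives $|V_0(\eta)-V_0(\xi)|\leq\varepsilon$ for all $\xi,\eta\in R(T)$ with $|\eta-\xi|\leq\delta$.

For comparison, the explicit solution in~\cite{IkeNag14} is
\[V_0(\xi)=-\frac1a\log\Bigl(1-\frac{a|\xi|}{|b|}\Bigr),\quad|\xi|\leq x_1\triangleq\frac{|b|}{a}(1-e^{-aT}).\]
It gives $V_0(x_1)=T$ and $V_0(x_1-\delta)=T-\varepsilon$.
In this example, the argument thus yields the exact modulus of continuity.

\section{Conclusion}
\label{sec:conclusion}
For a single-input linear time-invariant system, the continuity of the sparse value function follows from one fact: a control that is idle for a total time $\varepsilon$ can absorb any sufficiently small change of the initial state, wherever the idle times lie.
The proof compares admissible controls only.
It neither uses nor reproves the existence of sparse optimal controls or their relation to $L^1$-optimal controls, for which we refer to~\cite{NagQueNes13,IkeNag14,IkeNag15}.

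\end{document}
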